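\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cT}{\mathcal{T}}

\title{Parameter-free preconditioning without inner solves\\
for heterogeneous nearly-incompressible elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adler, Hu, Li and Zikatanov showed that, for constant Lam\'e parameters, one exact
Stokes solve and one compressible solve combine into a uniform preconditioner for
linear elasticity. We remove both solves and let both parameters vary in space. On a
Lipschitz polyhedron clamped along a union of faces, we construct one explicit,
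parameter-free transform which, together with a diagonal scaling and at most a
rank-one correction, is spectrally equivalent to the inverse of the elasticity
operator. The bounds are independent of the function $\lambda\ge0$ and depend on the
shear modulus only through its Muckenhoupt $A_2$ constant. For preconditioners built
on a fixed right inverse of the divergence, as ours is, no larger
similarity-invariant class of shear moduli is possible. The equivalence also holds
for finite-element pairs with a local Fortin operator, on any shape-regular mesh on
which the shear moduli are piecewise constant. After a precomputation that does not
involve the material, the discrete preconditioner is formed and applied in linear
time.
\end{abstract}

\section{Introduction}
This paper concerns preconditioners for the displacement formulation of isotropic
linear elasticity,
\begin{equation}\label{eq:primal}
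-\dv\big(\mu\,\varepsilon(\vec u)+\lambda(\dv\vec u)I\big)=\vec f,
\qquad \varepsilon(\vec u)=\tfrac12\big(\nabla\vec u+(\nabla\vec u)^\top\big).
\end{equation}
Here, $\mu>0$ is twice the shear modulus and $\lambda\ge0$ is the first Lam\'e
parameter. Both may depend on the position. The Poisson ratio $\nu$ is given by
$\lambda/\mu=\nu/(1-2\nu)$, so the material is nearly incompressible wherever
$\lambda\gg\mu$.

For $\mu=1$ and constant $\lambda$, Adler, Hu, Li and
Zikatanov~\cite[Theorem~4.1]{AHLZ} proved that the operator $A_\lambda$
in~\eqref{eq:primal} satisfies
\begin{equation}\label{eq:AHLZ}
A_\lambda^{-1}\eqsim\frac{\lambda}{1+\lambda}PA_0^{-1}+\frac1{1+\lambda}A_0^{-1},
\end{equation}
uniformly in $\lambda$, where $P$ is the energy projection onto divergence-free
fields. The two operators on the right do not involve $\lambda$, but $P$ requires the
solution of Stokes' equations. This solve cannot simply be truncated. Letting
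$\lambda\to\infty$ shows that any substitute for $PA_0^{-1}$ must return
\emph{exactly} divergence-free fields, which a few steps of a standard Stokes
iteration do not.

Other robust preconditioners for the displacement formulation use local solves that
capture the kernel of the divergence. Multigrid methods of this type go back to
Sch\"oberl~\cite{Schoberl}; see also~\cite{LWC,HKXZ,FMSW}, and~\cite{SSW} for variable
coefficients. They are designed for particular elements on a hierarchy of meshes.
Two-level methods are available for subdomain-wise constant materials~\cite{DW}, high
order elements~\cite{AP}, and cell-centered schemes~\cite{FZ}, and subspace
corrections with several penalty terms are studied in~\cite{Bh}. In these methods the
local and coarse problems contain the material parameters. Block
preconditioners~\cite{Klawonn,MW} apply to general stable pairs, but they act on the
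indefinite mixed system and do not give an approximation of $A_\lambda^{-1}$ such
as~\eqref{eq:AHLZ}.

Our contribution is a version of~\eqref{eq:AHLZ} that contains no inverse and holds for
heterogeneous materials. We work on a fixed Lipschitz polyhedron, clamped along a
union of faces, and prove the following.
\begin{enumerate}
\item With an explicit, parameter-free right inverse $R$ of $B=\dv$,
\begin{equation}\label{eq:goal}
A_{\mu,\lambda}^{-1}\eqsim(I-RB)\,G_\mu\,(I-RB)^*+R\,D_{\mu,\lambda}R^*.
\end{equation}
Here, $G_\mu$ is a diagonally scaled sum over fixed hat functions, and
$D_{\mu,\lambda}$ is division by $\mu+\lambda$, with a rank-one correction if the
whole boundary is clamped. The constants are independent of the function $\lambda$ and
depend on $\mu$ only through its $A_2$ constant (Theorem~\ref{t:main}).
\item Among similarity-invariant classes of shear moduli, the $A_2$ bound is necessary
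for~\eqref{eq:goal}, whichever parameter-free right inverse is used
(Theorem~\ref{t:necessary}).
\item The equivalence holds for pairs with a local Fortin operator and elementwise
constant $\mu$ (Theorem~\ref{t:discrete}). This covers both discretizations tested
in~\cite{AHLZ}, with the usual mesh condition for Taylor--Hood. The mesh must be shape
regular, but need not be quasi-uniform or come from refinement. After a
material-independent precomputation, the preconditioner is formed and applied in
$O(N)$ operations on $N$ elements (Theorem~\ref{t:cost}).
\end{enumerate}
We know of no earlier $\lambda$-uniform preconditioner of linear cost for the
displacement formulation in the generality of item~3, even for constant coefficients.

Several ingredients are borrowed. The splitting behind~\eqref{eq:goal} is that of
null-space methods~\cite{BGL}, and its closest relatives are the divergence-free
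wavelet decompositions in~\cite{LR,Urban}. Imposing a divergence constraint level by
level is familiar from $H(\dv)$ solvers~\cite{EW}. We do this in weighted $H^1$ norms,
using the corrected face bubbles of Guzm\'an and Neilan~\cite{GN}. The operator $G_\mu$
is a scaled BPX operator~\cite{BPX}; nearly uniform multilevel bounds for scalar
problems with $A_2$ coefficients appear in~\cite{CNOS}. The weighted Korn inequality
and the existence of a weighted right inverse are known~\cite{DRS}, but we need a
right inverse that can be evaluated exactly at linear cost. Finally, unstructured
meshes are treated with an auxiliary hierarchy, as in~\cite{Xu,GWX}.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:infsup} constructs $R$
and $G_\mu$. The spectral equivalence, its sharpness, and its discrete version are
proved in Section~\ref{sec:spectral}. Section~\ref{sec:cost} counts operations, and
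Section~\ref{sec:conclusion} discusses limitations.

\section{Preliminaries and Notation}\label{sec:notation}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz
polyhedron with boundary $\Gamma$ and a fixed conforming triangulation $\cT_0$. A face
always has dimension $d-1$. Let $\Gamma_D$ be a nonempty union of closed boundary faces
of $\cT_0$, and let $V$ consist of the fields in $[H^1(\Omega)]^d$ that vanish on
$\Gamma_D$. We set $Q=L^2(\Omega)$ if $\Gamma_D\ne\Gamma$, and let $Q$ be the subspace
of functions with zero mean if $\Gamma_D=\Gamma$. Thus, $B=\dv$ maps $V$ into $Q$.

For a weight $\rho\ge0$, write $\|f\|_\rho^2=\int\rho|f|^2$ and $\rho(U)=\int_U\rho$.
We assume that $\mu$, $\sigma:=1/\mu$ and $\lambda$ are nonnegative, measurable and
bounded; their bounds never enter our estimates. Define $A_{\mu,\lambda}:V\to V'$ by
\[
\langle A_{\mu,\lambda}\vec u,\vec v\rangle
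=(\mu\,\varepsilon(\vec u),\varepsilon(\vec v))+(\lambda B\vec u,B\vec v),
\]
where $(\cdot,\cdot)$ is the $L^2$ inner product. The $A_2$ constant of $\mu$ is
\[
[\mu]=\sup_U\frac{\mu(U)\,\sigma(U)}{|U|^2},
\]
where $U$ runs over the intersections of $\Omega$ with balls centered in
$\overline\Omega$. We have $[\sigma]=[\mu]\le\sup\mu/\inf\mu$, but $[\mu]$ can stay
bounded while the contrast tends to infinity. Standard examples are $(\eta+|x_1|)^s$
with $|s|<1$ and $(\eta+|x|)^s$ with $|s|<d$, as $\eta\to0^+$.

The constants in $\lesssim$ and $\eqsim$ depend only on $\cT_0$, $\Gamma_D$ and an upper
bound for $[\mu]$. For symmetric operators, these symbols compare quadratic forms.
If $U,U'\subset\Omega$ satisfy $|U|,|U'|\gtrsim r^d$ and
$\operatorname{diam}(U\cup U')\lesssim r$, then the definition of $[\mu]$ and the
inequality $|U'|^2\le\mu(U')\sigma(U')$ give
\begin{equation}\label{e:doubling}
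\mu(U)\,\sigma(U')\eqsim r^{2d},\qquad \mu(U)\eqsim\mu(U').
\end{equation}

Next, we introduce the Freudenthal refinements of $\cT_0$ (see~\cite{Bey}). Order the
vertices of $\cT_0$ and, respecting this order, identify each simplex affinely with
$\{1\ge x_1\ge\dots\ge x_d\ge0\}$. Cutting along the hyperplanes
$x_a\in2^{-j}\mathbb Z$ and $x_a-x_b\in2^{-j}\mathbb Z$ gives nested conforming
triangulations $\cT_j$. We call their simplices \emph{cells} of level $j$. Each cell has
$2^d$ children of equal volume.

The barycentric split of a cell joins its barycenter to its vertices. These splits are
not nested in $j$, so we refine them further. In the coordinates above, each face of
the split of a cell in $\cT_j$ contains a point of $2^{-j}\mathbb Z^d$ and has a normal
in a fixed finite set $\mathcal F\subset\mathbb Z^d\setminus\{0\}$. Let $\mathcal P_j$
be obtained by cutting each simplex of $\cT_0$ along all hyperplanes
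$n\cdot x\in2^{-j}\mathbb Z$, $n\in\mathcal F$. Then $\mathcal P_j$ refines the
barycentric split of $\cT_j$, and $\mathcal P_{j+1}$ refines $\mathcal P_j$. By
periodicity, each cell of $\cT_j$ consists of boundedly many convex pieces, with
finitely many shapes up to scaling. Let $Y_j$ be the space of piecewise polynomials of
degree at most $d$ on $\mathcal P_j$. Then
\begin{equation}\label{e:nested}
Y_j\subset Y_{j+1}.
\end{equation}

Finally, let $E_j$ take averages over the cells of $\cT_j$, and set $\Delta_0=E_0$ and
$\Delta_j=E_j-E_{j-1}$. As a filtered measure space, a cell of $\cT_0$ with its
descendants is isomorphic to a cube with its dyadic subcubes, and
by~\eqref{e:doubling}, $\mu$ becomes a dyadic $A_2$ weight. We use two classical facts
on such weights, the $A_\infty$ property and the square function
estimate~\cite{Buckley,CMP}. There is $\vartheta\in(0,1]$, with the same dependence as
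our constants, such that
\begin{align}
\mu(U)&\lesssim(|U|/|K|)^\vartheta\mu(K)
&&\text{for all cells $K$ and measurable $U\subset K$},\label{e:Ainf}\\
\|f\|_\mu^2&\eqsim\sum_{j\ge0}\|\Delta_jf\|_\mu^2
&&\text{for all } f\in L^2(\Omega).\label{e:square}
\end{align}
The bound $\lesssim$ in~\eqref{e:square} follows by duality from the bound $\gtrsim$ for
$\sigma$. Every estimate stated for $\mu$ also holds for $\sigma$, since
$[\sigma]=[\mu]$.

\section{A weighted inf-sup condition and Korn's inequality}\label{sec:infsup}
The results of this section rest on one almost-orthogonality estimate, in the spirit
of~\cite{FJ}. Fix $C_0\ge\operatorname{diam}\Omega$. An \emph{atom} attached to
$K\in\cT_j$ is a function $\theta\in Y_j$ such that
\begin{itemize}
\item $|\theta|\le C_0$, and $\theta$ vanishes at distance greater than $C_02^{-j}$ from
$K$;
\item $\int_\Omega\theta=0$ or $\dist(K,\Gamma)\le C_02^{-j}$.
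\end{itemize}
The second condition is automatic for $j=0$. Vector and matrix atoms are defined
componentwise. The following lemma is proved in Appendix~\ref{apx}.

\begin{lemma}\label{l:atoms}
Let $\theta_\alpha$ be atoms attached to cells $K_\alpha$, with at most $C_0$ atoms per
cell. Then, with constants that also depend on $C_0$,
\begin{equation}\label{e:atoms}
\Big\|\sum_\alpha c_\alpha\theta_\alpha\Big\|_\mu^2
\lesssim\sum_\alpha\mu(K_\alpha)c_\alpha^2,
\qquad
\sum_\alpha\frac{\mu(K_\alpha)}{|K_\alpha|^2}(f,\theta_\alpha)^2\lesssim\|f\|_\mu^2 .
\end{equation}
\end{lemma}

We also use an elementary fact. If numbers with zero sum are assigned to the vertices
of a finite tree, there is a unique flow along the edges with these net outflows, and
it is bounded by the sum of their moduli. We can now prove the inf-sup condition in
constructive form.

\begin{lemma}\label{l:R}
There is a linear operator $R:Q\to V$, independent of $\mu$ and $\lambda$, such that
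\[
BRg=g,\qquad\|\nabla Rg\|_\mu\lesssim\|g\|_\mu\qquad\forall g\in Q.
\]
If $g$ has zero mean, then $Rg\in[H_0^1(\Omega)]^d$.
\end{lemma}
\begin{proof}
For a face $\tau$ of $\cT_j$, take the normal face bubble of degree $d$ with unit flux
through $\tau$. On a cell containing $\tau$, its divergence minus the mean value is a
polynomial of degree at most $d-1$ with zero mean. By~\cite[Theorem~3.1]{GN}, every
such polynomial is the divergence of a continuous field that vanishes on the boundary
of the cell and has degree at most $d$ on the barycentric split. Fix a linear choice of
this field on a reference simplex, transfer it by the Piola map, and subtract it from
the bubble. The result is a continuous field $\vec b_\tau\in[Y_j]^d$, supported in the
cells containing $\tau$. It has unit flux through $\tau$, vanishes on all other faces,
has cellwise constant divergence, and satisfies $|\nabla\vec b_\tau|\lesssim2^{jd}$.

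For $K\in\cT_{j-1}$, $j\ge1$, fix a spanning tree of the face-adjacency graph of its
children. The integrals of $\Delta_jg$ over the children sum to zero. Let $r_Kg$ be the
combination of the fields $\vec b_\tau$ whose coefficients are the corresponding flow.
Then $r_Kg\in[H_0^1(K)]^d$, and
\[
\dv r_Kg=1_K\Delta_jg,\qquad|\nabla r_Kg|\lesssim\|\Delta_jg\|_{L^\infty(K)}.
\]
Define $r_0g\in V$ with $\dv r_0g=\Delta_0g$ in the same way from a spanning tree of
$\cT_0$. If $\Gamma_D\ne\Gamma$, we add one exterior vertex to this tree, attached
through a boundary face not in $\Gamma_D$. The flux through that face is
$\int_\Omega g$. Now set
\begin{equation}\label{e:R}
Rg=r_0g+\sum_{j\ge1}\sum_{K\in\cT_{j-1}}r_Kg.
\end{equation}
Since $\nabla r_Kg$ has zero mean, it equals $\|\Delta_jg\|_{L^\infty(K)}$ times an atom
attached to a child of $K$. Similarly, $\nabla r_0g$ is
$\|\Delta_0g\|_{L^\infty(\Omega)}$ times an atom of level zero. Lemma~\ref{l:atoms},
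\eqref{e:doubling} and~\eqref{e:square} give
\[
\|\nabla Rg\|_\mu^2\lesssim\mu(\Omega)\|\Delta_0g\|_{L^\infty(\Omega)}^2
+\sum_{j\ge1}\sum_{K\in\cT_{j-1}}\mu(K)\|\Delta_jg\|_{L^\infty(K)}^2
\lesssim\sum_{j\ge0}\|\Delta_jg\|_\mu^2\lesssim\|g\|_\mu^2.
\]
The same estimate for the tails shows that~\eqref{e:R} converges in $V$. Hence,
$BRg=\sum_j\Delta_jg=g$. If $g$ has zero mean, every term vanishes on $\Gamma$.
\end{proof}

Korn's inequality follows by the usual duality argument (cf.~\cite{Bramble,DRS}). We
include it to cover our boundary conditions.

\begin{lemma}\label{l:korn}
For all $\vec v\in V$, we have $\|\nabla\vec v\|_\mu\lesssim\|\varepsilon(\vec v)\|_\mu$.
\end{lemma}
\begin{proof}
Let $q$ be $\frac12(\partial_bv_a-\partial_av_b)$ minus its mean. Since
$\partial_cq=\partial_b\varepsilon_{ac}(\vec v)-\partial_a\varepsilon_{bc}(\vec v)$,
\[
|(q,\dv\vec z)|\lesssim\|\varepsilon(\vec v)\|_\mu\|\nabla\vec z\|_\sigma
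\qquad\forall\vec z\in[H_0^1(\Omega)]^d.
\]
Let $g$ be $\mu q$ minus its mean. The Cauchy--Schwarz inequality and
$\mu(\Omega)\sigma(\Omega)\lesssim1$ give $\|g\|_\sigma\lesssim\|q\|_\mu$. By
Lemma~\ref{l:R} for the weight $\sigma$,
\[
\|q\|_\mu^2=(q,\dv Rg)\lesssim\|\varepsilon(\vec v)\|_\mu\|q\|_\mu.
\]
Thus, there is a rigid motion $\vec r$ such that $\vec v-\vec r$ has zero mean and
$\|\nabla(\vec v-\vec r)\|_\mu\lesssim\|\varepsilon(\vec v)\|_\mu$. No nonzero rigid
motion vanishes on a face. The trace and Poincar\'e inequalities in $W^{1,1}$ therefore
yield
\[
|\nabla\vec r|\lesssim\|\vec r\|_{L^1(\Gamma_D)}=\|\vec v-\vec r\|_{L^1(\Gamma_D)}
\lesssim\|\nabla(\vec v-\vec r)\|_{L^1(\Omega)}
\le\sigma(\Omega)^{1/2}\|\nabla(\vec v-\vec r)\|_\mu.
\]
Multiplying by $\mu(\Omega)^{1/2}$ bounds $\|\nabla\vec r\|_\mu$ and completes the proof.
\end{proof}

It remains to replace the compressible solve. Let $\varphi_\alpha$ run over the products
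of a coordinate vector with a piecewise linear hat function of $\cT_j$, for all $j\ge0$
and all vertices not on $\Gamma_D$. Write $j(\alpha)$ for the level, and set
\begin{equation}\label{e:G}
\gamma_\alpha=4^{j(\alpha)}\mu(\supp\varphi_\alpha),\qquad
G_\mu\vec f=\sum_\alpha\gamma_\alpha^{-1}\langle\vec f,\varphi_\alpha\rangle\varphi_\alpha.
\end{equation}

\begin{lemma}\label{l:G}
We have $\|\nabla\sum_\alpha c_\alpha\varphi_\alpha\|_\mu^2\lesssim
\sum_\alpha\gamma_\alpha c_\alpha^2$, and every $\vec v\in V$ has an expansion
$\vec v=\sum_\alpha c_\alpha\varphi_\alpha$ with
$\sum_\alpha\gamma_\alpha c_\alpha^2\lesssim\|\nabla\vec v\|_\mu^2$. Consequently,
$G_\mu\eqsim A_{\mu,0}^{-1}$.
\end{lemma}
\begin{proof}
Let $K_\alpha$ be a cell of level $j=j(\alpha)$ in $\supp\varphi_\alpha$. Then
$2^{-j}\nabla\varphi_\alpha$ is an atom attached to $K_\alpha$, and
$\gamma_\alpha\eqsim4^j\mu(K_\alpha)$. The first claim follows from Lemma~\ref{l:atoms}.

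For the second, consider one component $v$ of $\vec v$. Let $I_j$ be the Scott--Zhang
interpolant~\cite{SZ} on $\cT_j$, defined by integrals over faces, which are chosen in
$\Gamma_D$ for vertices on $\Gamma_D$. Set $I_{-1}=0$, and let $c_\alpha$ be the nodal
values of $(I_j-I_{j-1})v$. This gives an expansion, because $I_jv\to v$ in $H^1$.
Moreover,
\begin{equation}\label{e:functional}
c_\alpha=\sum_\tau\int_\tau p_\tau v,\qquad
p_\tau\ \text{affine},\quad|p_\tau|\lesssim2^{j(d-1)},
\end{equation}
where the $\tau$ are faces of a face-connected patch of boundedly many cells of $\cT_j$
near $K_\alpha$. For $j\ge1$, this functional annihilates all affine functions. For
$j=0$, we subtract from it the mean of $v$ over a face in $\Gamma_D$. This does not
change $c_\alpha$, and the functional then annihilates constants.

Assign each $p_\tau$ to one adjacent cell of the patch as boundary data. The data have
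total integral zero. By the flow on a spanning tree of the patch, we may add opposite
constants on the two sides of interior faces so that the data integrate to zero on the
boundary of each cell. This leaves~\eqref{e:functional} unchanged. On each cell, let
$\Theta_\alpha$ be the unique affine vector field with these outward normal components.
Its divergence is constant and therefore zero. Integration by parts gives
\[
c_\alpha=(\nabla v,\Theta_\alpha),\qquad|\Theta_\alpha|\lesssim2^{j(d-1)}.
\]
For $j\ge1$, testing the functional with linear functions gives $\int\Theta_\alpha=0$.
Hence, $\theta_\alpha=2^{-j(d-1)}\Theta_\alpha$ is an atom, and
\[
\sum_\alpha\gamma_\alpha c_\alpha^2\eqsim
\sum_\alpha\frac{\mu(K_\alpha)}{|K_\alpha|^2}(\nabla v,\theta_\alpha)^2
\lesssim\|\nabla v\|_\mu^2
\]
by Lemma~\ref{l:atoms}. Finally, the two claims and Lemma~\ref{l:korn} imply
\begin{equation}\label{e:Gdual}
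\langle\vec f,G_\mu\vec f\rangle
=\sup_c\frac{\langle\vec f,\sum c_\alpha\varphi_\alpha\rangle^2}{\sum\gamma_\alpha c_\alpha^2}
\eqsim\sup_{\vec v\in V}\frac{\langle\vec f,\vec v\rangle^2}{\|\varepsilon(\vec v)\|_\mu^2}
=\langle\vec f,A_{\mu,0}^{-1}\vec f\rangle,
\end{equation}
as asserted.
\end{proof}

\section{Spectral equivalence and a solve-free preconditioner}\label{sec:spectral}
Let $Z=I-RB$, which is a parameter-free projection of $V$ onto
$W=\operatorname{Ker}(B)$. Define $R^*:V'\to Q$ by
$(R^*\vec f,g)=\langle\vec f,Rg\rangle$, and $D_{\mu,\lambda}:Q\to Q$ by
\begin{equation}\label{e:D}
D_{\mu,\lambda}p=w\,(p-\bar p),\qquad w=\frac1{\mu+\lambda},\qquad
\bar p=\begin{cases}0,&\Gamma_D\ne\Gamma,\\ (w,p)/(w,1),&\Gamma_D=\Gamma.\end{cases}
\end{equation}

\begin{theorem}\label{t:main}
In the setting of Section~\ref{sec:notation}, let
\begin{equation}\label{e:M}
M_{\mu,\lambda}=ZG_\mu Z^*+RD_{\mu,\lambda}R^*,
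\end{equation}
with $R$, $G_\mu$ and $D_{\mu,\lambda}$ given by~\eqref{e:R}, \eqref{e:G}
and~\eqref{e:D}. Then,
\[
\langle\vec f,M_{\mu,\lambda}\vec f\rangle\eqsim
\langle\vec f,A_{\mu,\lambda}^{-1}\vec f\rangle\qquad\forall\vec f\in V'.
\]
The constants depend only on $\cT_0$, $\Gamma_D$ and an upper bound for $[\mu]$. In
particular, they are the same for all bounded measurable $\lambda\ge0$.
\end{theorem}
\begin{proof}
Since $\|B\vec v\|_\mu\le\sqrt d\,\|\varepsilon(\vec v)\|_\mu$ and
$\vec v=Z\vec v+RB\vec v$, Lemma~\ref{l:R} gives
\begin{equation}\label{e:split}
\|\varepsilon(\vec v)\|_\mu^2\eqsim\|\varepsilon(Z\vec v)\|_\mu^2+\|B\vec v\|_\mu^2.
\end{equation}
Adding $\|B\vec v\|_\lambda^2$ to both sides, we obtain
\[
\langle A_{\mu,\lambda}\vec v,\vec v\rangle\eqsim
\|\varepsilon(Z\vec v)\|_\mu^2+\|B\vec v\|_{\mu+\lambda}^2.
\]
The map $\vec v\mapsto(Z\vec v,B\vec v)$ is a bijection of $V$ onto $W\times Q$, with
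inverse $(\vec z,g)\mapsto\vec z+Rg$. Passing to dual norms,
\begin{equation}\label{e:dual}
\langle\vec f,A_{\mu,\lambda}^{-1}\vec f\rangle\eqsim
\sup_{\vec z\in W}\frac{\langle\vec f,\vec z\rangle^2}{\|\varepsilon(\vec z)\|_\mu^2}
+\sup_{g\in Q}\frac{(R^*\vec f,g)^2}{\|g\|_{\mu+\lambda}^2}.
\end{equation}
By~\eqref{e:split}, the projection $Z$ is uniformly bounded. The first supremum is thus
equivalent to
\[
\sup_{\vec v\in V}\frac{\langle\vec f,Z\vec v\rangle^2}{\|\varepsilon(\vec v)\|_\mu^2}
=\langle Z^*\vec f,A_{\mu,0}^{-1}Z^*\vec f\rangle
\eqsim\langle\vec f,ZG_\mu Z^*\vec f\rangle,
\]
where we used Lemma~\ref{l:G}. Next, $((\mu+\lambda)D_{\mu,\lambda}p,g)=(p,g)$ for all
$p,g\in Q$. The second supremum therefore equals
$(R^*\vec f,D_{\mu,\lambda}R^*\vec f)$, which completes the proof.
\end{proof}

\begin{remark}
For $\mu=1$ and constant $\lambda$, \eqref{e:M} is the convex combination
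\[
M_{1,\lambda}=\frac\lambda{1+\lambda}\,ZG_1Z^*+\frac1{1+\lambda}\,(ZG_1Z^*+RR^*).
\]
The first supremum in~\eqref{e:dual} equals $\langle\vec f,PA_0^{-1}\vec f\rangle$, so
$ZG_1Z^*\eqsim PA_0^{-1}$. The case $\lambda=0$ gives $ZG_1Z^*+RR^*\eqsim A_0^{-1}$.
Thus, for our boundary conditions, Theorem~\ref{t:main} contains~\eqref{eq:AHLZ}.
\end{remark}

\subsection{Necessity of the Muckenhoupt condition}
Theorem~\ref{t:main} restricts $\mu$ but not $\lambda$. We now show that no other choice
of $R$, or of the first term in~\eqref{e:M}, relaxes this restriction for a class of
materials with no preferred position, orientation or length scale.

\begin{theorem}\label{t:necessary}
Let $\mathcal W$ be a nonempty class of weights on $\mathbb R^d$, each bounded above and
away from zero, that is invariant under translations, dilations and orthogonal maps.
The following are equivalent.
\begin{enumerate}
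\item[(i)] The quotient $|U|^{-2}\int_U\rho\int_U\rho^{-1}$ is bounded uniformly over all
$\rho\in\mathcal W$ and all balls $U$.
\item[(ii)] There are a single bounded right inverse $R:Q\to V$ of $B$ and symmetric
positive semidefinite operators $X_{\mu,\lambda}$ such that
$X_{\mu,\lambda}+RD_{\mu,\lambda}R^*$ is spectrally equivalent to
$A_{\mu,\lambda}^{-1}$, uniformly over all bounded $\lambda\ge0$ and all
$\mu=\rho|_\Omega$ with $\rho\in\mathcal W$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\Omega$ is Lipschitz, (i) bounds $[\rho|_\Omega]$, and Theorem~\ref{t:main}
gives (ii). For the converse, we average $R$ over isometries, adapting Rudin's argument
for projections~\cite{Rudin}.

By (ii), $RD_{\mu,0}R^*\le C_*A_{\mu,0}^{-1}$ with a uniform constant $C_*$. This means
that
$\langle\vec f,Rg\rangle^2\le C_*\|g\|_\mu^2\langle\vec f,A_{\mu,0}^{-1}\vec f\rangle$
for all $\vec f$ and $g$. Taking $\vec f=A_{\mu,0}Rg$ yields
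\begin{equation}\label{e:Rbound}
\|\varepsilon(Rg)\|_\mu^2\le C_*\|g\|_\mu^2.
\end{equation}
Let $\mathcal C$ be the set of linear operators $\mathcal E$, from $L^2(\mathbb R^d)$ to
square-integrable symmetric matrix fields, such that for all $g$
\begin{equation}\label{e:C}
\operatorname{tr}\mathcal Eg=g,\qquad\dv\dv\mathcal Eg=\dv\nabla g,\qquad
\|\mathcal Eg\|_\rho^2\le C_*\|g\|_\rho^2\quad\forall\rho\in\mathcal W.
\end{equation}
To see that $\mathcal C$ is nonempty, assume $0\in\Omega$ and rescale $R$ to a right
inverse $R_n$ on $n\Omega$. For $g$ with compact support and zero mean, and for large
$n$, let $\mathcal E_ng$ be $\varepsilon(R_ng)$ extended by zero. It satisfies the two
identities in~\eqref{e:C} on $n\Omega$. It satisfies the inequalities
by~\eqref{e:Rbound} and the invariance of $\mathcal W$. Such $g$ are dense in
$L^2(\mathbb R^d)$, and each $\|\cdot\|_\rho$ is an equivalent norm on that space. A
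diagonal subsequence therefore has a weak limit that extends to an element of
$\mathcal C$.

The set $\mathcal C$ is convex, compact in the weak operator topology, and invariant
under conjugation by isometries of $\mathbb R^d$. By the Markov--Kakutani fixed point
theorem, it contains an operator that commutes with translations. This is a Fourier
multiplier with a symmetric symbol $m(\xi)$. Replacing $m$ by
$\int_{O(d)}O^\top m(O\xi)O\,dO$, we remain in $\mathcal C$, and $m(\xi)$ now commutes
with all orthogonal maps that fix $\xi$. Hence,
\[
m(\xi)=a(\xi)\,\Pi_\xi+b(\xi)\,(I-\Pi_\xi),\qquad\Pi_\xi=|\xi|^{-2}\xi\xi^\top.
\]
The second identity in~\eqref{e:C} gives $a=1$, and the first then gives $b=0$. In
particular, the multiplier $\xi_1^2/|\xi|^2$ has norm at most $C_*^{1/2}$ with respect
to every $\|\cdot\|_\rho$.

The last step is classical (cf.~\cite[Chapter~V]{Stein}). Away from the origin, this
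multiplier has kernel $c_d(|x|^2-dx_1^2)|x|^{-d-2}$ with $c_d\neq0$. Let $U$ be a ball of
radius $r$, and let $U'=U+10r\vec e_1$. On $U'-U$ and $U-U'$, the kernel has one sign and
modulus comparable to $|U|^{-1}$. Testing with $g=\rho^{-1}1_U$ and with $g=1_{U'}$
gives
\[
\rho(U')\int_U\rho^{-1}\le cC_*|U|^2,\qquad\rho(U)\le cC_*\rho(U'),
\]
where $c$ depends only on $d$. These two inequalities imply (i).
\end{proof}

\subsection{Discrete problems}\label{sec:discrete}
Let $\cT_h$ be a conforming shape-regular simplicial mesh of $\Omega$ with $N$
\emph{elements} $T$, and let $h|_T=h_T=\operatorname{diam}T$. No relation between $\cT_h$
and the $\cT_j$ is assumed. Let $V_h\subset V$ consist of piecewise polynomials of
bounded degree. Let $Q_h$ be the space of all continuous, or of all discontinuous,
piecewise polynomials of degree $k$. Its Bernstein basis $\{\psi_i\}$ is nonnegative and
sums to one. We make two assumptions.
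\begin{enumerate}
\item[(H1)] $V_h$ has a basis $\{\phi_n\}$, each member supported in a vertex patch, such
that $\|\sum_nc_n\phi_n\|_{L^2(T)}^2\eqsim|T|\sum_{n:\,T\subset\supp\phi_n}c_n^2$ for all
$T$.
\item[(H2)] There is a linear operator $F_h:V\to V_h$ such that
\[
(\dv(\vec v-F_h\vec v),q_h)=0\quad\forall q_h\in Q_h,\qquad
\|\vec v-F_h\vec v\|_{L^2(T)}\lesssim h_T\|\nabla\vec v\|_{L^2(\omega_T)},
\]
where $\omega_T$ consists of $T$ and a fixed number of surrounding layers of elements.
\end{enumerate}
From now on, constants may also depend on the shape regularity, the polynomial degrees,
and the constants in (H1) and (H2), which do not involve the material.

Put $m_i=\int\psi_i$ and $(B_h\vec v)_i=(\dv\vec v,\psi_i)/m_i$. For an elementwise
constant $\mu$ and arbitrary numbers $\lambda_i\ge0$, define
\begin{equation}\label{e:Ah}
\langle A^h_{\mu,\lambda}\vec u,\vec v\rangle
=(\mu\,\varepsilon(\vec u),\varepsilon(\vec v))
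+\sum_im_i\lambda_i(B_h\vec u)_i(B_h\vec v)_i,\qquad\vec u,\vec v\in V_h.
\end{equation}

\begin{remark}
Let $\Pi_h$ be the $L^2$ projection onto $Q_h$. The pressure mass matrix is spectrally
equivalent to $\operatorname{diag}(m_i)$. The last term in~\eqref{e:Ah} is therefore
spectrally equivalent to $(\lambda\Pi_h\dv\vec u,\Pi_h\dv\vec v)$ if $\lambda$ is
constant, as in~\cite{AHLZ}, or if $Q_h$ is discontinuous and $\lambda$ is elementwise
constant. Our results apply to those forms as well.

Standard nodal and bubble bases satisfy (H1). The usual Fortin operators, a
Scott--Zhang interpolant plus local corrections, give (H2) for the planar
$P_2\times P_0$ pair, the Bernardi--Raugel pair, and Scott--Vogelius pairs of degree at
least $d$ on barycentric splits~\cite{BBF,GN}. For the Taylor--Hood pair $P_2\times P_1$,
(H2) holds if $\Gamma_D=\Gamma$ and each element has an interior vertex~\cite{DST}; for
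higher degrees, see~\cite{GS}.
\end{remark}

Choose an element $T_i\subset\supp\psi_i$ and set $\mu_i=\mu|_{T_i}$. For coefficient
vectors, we use the inner product $\sum_im_ig_ip_i$ and the norm
$\|g\|_\mu^2=\sum_im_i\mu_ig_i^2$. Let $\mathsf Q$ be the space of all such vectors,
subject to $\sum_im_ig_i=0$ if $\Gamma_D=\Gamma$. Define $D^h_{\mu,\lambda}$ on
$\mathsf Q$ by~\eqref{e:D}, with this inner product and $w_i=1/(\mu_i+\lambda_i)$.

By~\eqref{e:doubling}, the values of $\mu$ on $\omega_T$ are comparable. The
Cauchy--Schwarz inequality, (H2), and an inverse estimate then give, for $\vec v\in V$,
\begin{equation}\label{e:fortin}
\|B_h\vec v\|_\mu\lesssim\|\varepsilon(\vec v)\|_\mu,\qquad
\|h^{-1}(\vec v-F_h\vec v)\|_\mu+\|\nabla F_h\vec v\|_\mu\lesssim\|\nabla\vec v\|_\mu.
\end{equation}

Next, we truncate the hierarchy at the local mesh size. There is a continuous piecewise
linear function on $\cT_h$ that is comparable to $h$ and has bounded gradient. Since
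$\Omega$ is a Lipschitz domain, it follows that
\begin{equation}\label{e:lip}
h_{T'}\lesssim h_T+\dist(T,T')\qquad\forall T,T'\in\cT_h.
\end{equation}
Call $\alpha$ \emph{active} if $\supp\varphi_\alpha$ meets an element with
$h_T\le2^{-j(\alpha)}$. Call $K\in\cT_j$ \emph{coarse} if it meets an element with
$h_T\le C_12^{-j}$. We choose $C_1$, depending only on $\cT_0$ and the shape regularity,
so large that the following hold.
\begin{enumerate}
\item[(a)] If $\alpha$ is active, all cells of level $j(\alpha)$ in $\supp\varphi_\alpha$
are coarse. This is possible by~\eqref{e:lip}.
\item[(b)] If $h_T>C_12^{-j}$, a cell of level $j$ containing the incenter of $T$ lies in
$T$.
\end{enumerate}
The parent of a coarse cell is coarse. Thus, the cells of $\cT_0$ and the children of
coarse cells form a finite forest $\mathcal K$, whose leaves partition $\Omega$. If a
leaf of level $j$ meets $T$, then
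\begin{equation}\label{e:leaf}
C_12^{-j}<h_T\lesssim2^{-j}.
\end{equation}
The lower bound holds because the leaf is not coarse. The upper bound is trivial for
$j=0$, and otherwise follows from~\eqref{e:lip} because the parent is coarse. By (b),
every element $T$ contains a leaf $K_T$, and $|K_T|\eqsim|T|$.

We can now construct the discrete right inverse. Let $\psi_i^*$ be the polynomial of
degree $k$ on $T_i$, extended by zero, with $(\psi_i^*,\psi_l)=m_i\delta_{il}$. For
$g\in\mathsf Q$, set
\[
\hat g=\sum_ig_i\psi_i^*,\qquad
\tilde g=\sum_T\Big(\int_T\hat g\Big)\frac{1_{K_T}}{|K_T|}.
\]
Both functions have integral $\sum_im_ig_i$, so $\tilde g\in Q$. Let $b_T$ be the product
of the barycentric coordinates of $T$. Since $\hat g-\tilde g$ has zero mean on $T$,
there is $p_T\in P_k(T)$, unique up to a constant, with
\begin{equation}\label{e:bubble}
-\int_Tb_T\nabla p_T\cdot\nabla q=\int_T(\hat g-\tilde g)\,q\qquad\forall q\in P_k(T).
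\end{equation}
The map from the local data to $\nabla p_T$ is a fixed matrix of bounded size. With
$b_T\nabla p_T$ extended by zero and
$\gamma_n'=\sum_{T\subset\supp\phi_n}h_T^{-2}\mu(T)$, define
\begin{align*}
R_hg&=F_h\Big(R\tilde g+\sum_Tb_T\nabla p_T\Big),\qquad Z_h=I-R_hB_h,\\
G^h_\mu\vec f&=\sum_{\alpha\ \mathrm{active}}
\frac{\langle\vec f,F_h\varphi_\alpha\rangle}{\gamma_\alpha}F_h\varphi_\alpha
+\sum_n\frac{\langle\vec f,\phi_n\rangle}{\gamma_n'}\phi_n.
\end{align*}

\begin{theorem}\label{t:discrete}
Assume (H1) and (H2). For every elementwise constant $\mu>0$ and all $\lambda_i\ge0$,
\[
(A^h_{\mu,\lambda})^{-1}\eqsim M^h_{\mu,\lambda}
:=Z_hG^h_\mu Z_h^*+R_hD^h_{\mu,\lambda}R_h^*.
\]
The constants are independent of $N$, of the element sizes, and of the $\lambda_i$. They
depend on $\mu$ only through an upper bound for $[\mu]$.
\end{theorem}
\begin{proof}
By (H2), Lemma~\ref{l:R} and~\eqref{e:bubble},
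\[
(\dv R_hg,\psi_i)=(\tilde g,\psi_i)+(\hat g-\tilde g,\psi_i)=m_ig_i,
\]
so $B_hR_h=I$ on $\mathsf Q$. Scaling gives $\|\hat g\|_\mu\lesssim\|g\|_\mu$ and
\[
\|\tilde g\|_{L^2(T)}+\|\nabla(b_T\nabla p_T)\|_{L^2(T)}\lesssim\|\hat g\|_{L^2(T)}.
\]
Since $\mu$ is constant on $T$, Lemma~\ref{l:R} and~\eqref{e:fortin} yield
$\|\nabla R_hg\|_\mu\lesssim\|g\|_\mu$.

Next, we show that $G^h_\mu\eqsim(A^h_{\mu,0})^{-1}$. Consider decompositions
\begin{equation}\label{e:decomp}
\vec v=F_h\sum_{\alpha\ \mathrm{active}}c_\alpha\varphi_\alpha+\sum_nc_n'\phi_n.
\end{equation}
By Lemma~\ref{l:G}, \eqref{e:fortin}, (H1) and an inverse estimate, each of them
satisfies
$\|\nabla\vec v\|_\mu^2\lesssim\sum\gamma_\alpha c_\alpha^2+\sum\gamma_n'(c_n')^2$.

Conversely, expand $\vec v\in V_h$ as in Lemma~\ref{l:G}. Write
$\vec v=\vec v'+\sum_j\vec v_j$, where $\vec v'$ collects the active terms and $\vec v_j$
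the inactive terms of level $j$. Then $\vec v_j$ vanishes on $T$ unless $2^{-j}<h_T$. The
sum of $4^{-j}$ over those $j$ is at most $\frac43h_T^2$, so the Cauchy--Schwarz
inequality gives
\[
\Big\|h^{-1}\sum_j\vec v_j\Big\|_\mu^2\lesssim\sum_j4^j\|\vec v_j\|_\mu^2
\lesssim\sum_\alpha\gamma_\alpha c_\alpha^2\lesssim\|\nabla\vec v\|_\mu^2.
\]
Also, $\|\nabla\vec v'\|_\mu\lesssim\|\nabla\vec v\|_\mu$ by Lemma~\ref{l:G}. Let $c_n'$ be
the coefficients of
\[
\vec v-F_h\vec v'=(\vec v'-F_h\vec v')+\sum_j\vec v_j\in V_h.
\]
Then~\eqref{e:decomp} holds, and (H1) and~\eqref{e:fortin} give
\[
\sum_n\gamma_n'(c_n')^2\eqsim\|h^{-1}(\vec v-F_h\vec v')\|_\mu^2
\lesssim\|\nabla\vec v\|_\mu^2.
\]
As in~\eqref{e:Gdual}, we conclude that $G^h_\mu\eqsim(A^h_{\mu,0})^{-1}$.

The proof of Theorem~\ref{t:main} used only this equivalence, the identity $BR=I$, and
the weighted bounds for $B$ and $R$. It therefore applies to $V_h$, $\mathsf Q$, $B_h$,
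$R_h$ and $G_\mu^h$.
\end{proof}

\section{Computational Cost}\label{sec:cost}
We count exact arithmetic operations. The forest $\mathcal K$, its intersections with
$\cT_h$, and the local matrices below do not involve the material. They are computed
once, and this precomputation is not counted.

\begin{theorem}\label{t:cost}
Under the assumptions of Theorem~\ref{t:discrete}, the matrix of $M^h_{\mu,\lambda}$
factors as $\mathsf S\,\mathsf D_{\mu,\lambda}\,\mathsf S^\top$, where:
\begin{enumerate}
\item[(i)] $\mathsf S$ is independent of $\mu$ and $\lambda$ and has $O(N)$ columns, and
products with $\mathsf S$ and $\mathsf S^\top$ take $O(N)$ operations and storage;
\item[(ii)] $\mathsf D_{\mu,\lambda}$ is diagonal, minus a rank-one matrix if
$\Gamma_D=\Gamma$, and is formed from $\mu$ and $\lambda$ and applied in $O(N)$
operations.
\end{enumerate}
The constants in these counts are independent of $\mu$ and $\lambda$.
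\end{theorem}
\begin{proof}
If $\Gamma_D=\Gamma$, extend $R_h$ to all vectors by first subtracting their mean with
weights $m_i$. Set
\[
\mathsf S(c,c',g)=Z_h\Big(F_h\sum_{\alpha\ \mathrm{active}}c_\alpha\varphi_\alpha
+\sum_nc_n'\phi_n\Big)+R_hg.
\]
The factorization holds when $\mathsf D_{\mu,\lambda}$ has diagonal entries
$1/\gamma_\alpha$, $1/\gamma_n'$ and $w_i/m_i$, with $ww^\top/\sum_im_iw_i$ subtracted
from the last block if $\Gamma_D=\Gamma$.

By~\eqref{e:leaf}, each element meets boundedly many leaves. There are thus $O(N)$
leaves. Every other cell of $\mathcal K$ has $2^d$ children, so $\#\mathcal K=O(N)$,
whatever the depth of the forest. By (a), there are $O(N)$ active indices. One sweep
from the leaves to the roots gives $\mu(K)$ for all $K\in\mathcal K$, and hence all
active $\gamma_\alpha$. This proves (ii).

The maps $B_h$, $g\mapsto\hat g$, $g\mapsto\tilde g$ and $g\mapsto(\nabla p_T)_T$ are
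local and cost $O(N)$. Since $\tilde g$ is constant on leaves, $r_K\tilde g=0$ unless $K$
is coarse. One upward sweep gives the averages of $\tilde g$ on $\mathcal K$, and from
them all terms of~\eqref{e:R}.

It remains to apply $F_h$ to $R\tilde g+\sum_Tb_T\nabla p_T$ and to a combination of active
hat functions. In both multilevel sums, the terms of level $j$ belong to $[Y_j]^d$ and
are supported in cells of $\mathcal K\cap\cT_j$. Sweep from the roots to the leaves,
storing on each cell of level $j$ the sum of all terms of level at most $j$.
By~\eqref{e:nested}, this sum belongs to $[Y_j]^d$, so it is described by boundedly many
numbers per cell. Passing to a child and adding the new terms costs $O(1)$. On the
leaves, we obtain the full sum.

By (H2), $F_h\vec v$ vanishes on $T$ whenever $\vec v$ vanishes on $\omega_T$. Together
with (H1), this shows that each coefficient of $F_h\vec v$ is a fixed linear combination
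of the numbers stored on boundedly many leaves and elements. Thus, $\mathsf S$ is
evaluated by $O(N)$ additions and multiplications by precomputed scalars. Running the
transposes of these steps in reverse order evaluates $\mathsf S^\top$ in $O(N)$
operations.
\end{proof}

By Theorems~\ref{t:discrete} and~\ref{t:cost}, the preconditioned conjugate gradient
method reduces the error in the $A^h_{\mu,\lambda}$ norm by a factor
$\eta\in(0,\frac12)$ in $O(N\log\eta^{-1})$ operations. This holds uniformly over all
$\lambda_i\ge0$ and all elementwise constant $\mu$ with a given bound on $[\mu]$.

\section{Concluding Remarks}\label{sec:conclusion}
A parameter-free preconditioner for nearly incompressible elasticity needs an exact
projection onto divergence-free fields, but the projection need not be orthogonal. The
oblique projection $Z_h$ has linear cost and serves all $A_2$ shear moduli and all
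functions $\lambda$ at once. A change of material then requires only new scalings.

The results have limitations. As in~\cite{AHLZ}, the constants depend on the domain; for
pressure norms that address this dependence, see~\cite{SKKM,XXG}. Jumps in $\lambda$ are
arbitrary, but a large jump in $\mu$ across an interface makes $[\mu]$ large, and
methods such as~\cite{DW} remain preferable in that case. Assumption (H2) asks for
locality in addition to inf-sup stability. Finally, we have not carried out numerical
experiments, and we make no claim about the practical size of the constants.

\appendix
\section{Proof of Lemma~\ref{l:atoms}}\label{apx}
It suffices to treat finite sums of scalar atoms. Set
\[
f_j=\sum_{K_\alpha\in\cT_j}c_\alpha\theta_\alpha,\qquad
\tilde f_j=\sum_{K_\alpha\in\cT_j}|c_\alpha\theta_\alpha|,\qquad
s_j^2=\sum_{K_\alpha\in\cT_j}\mu(K_\alpha)c_\alpha^2.
\]
Bounded overlap on each level and~\eqref{e:doubling} give
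\begin{equation}\label{e:level}
\sum_{K\in\cT_j}\mu(K)\|\tilde f_j\|_{L^\infty(K)}^2\lesssim s_j^2.
\end{equation}
We claim that
\begin{equation}\label{e:decay}
\|\Delta_lf_j\|_\mu^2\lesssim2^{-\vartheta|j-l|}s_j^2\qquad\forall j,l\ge0.
\end{equation}

First, let $l>j$ and $K\in\cT_j$. Let $U$ be the union of the cells of $\cT_{l-1}$ in $K$
that do not lie in a single piece of $\mathcal P_j$. Each of them meets one of boundedly
many hyperplanes, so $|U|\lesssim2^{j-l}|K|$. On $U$, we have
$|\Delta_lf_j|\le2\|f_j\|_{L^\infty(K)}$. On $K\setminus U$, an inverse estimate on the
pieces gives $|\Delta_lf_j|\lesssim2^{j-l}\|f_j\|_{L^\infty(K)}$. By~\eqref{e:Ainf},
\[
\int_K\mu|\Delta_lf_j|^2\lesssim2^{\vartheta(j-l)}\mu(K)\|f_j\|_{L^\infty(K)}^2.
\]
Summing over $K$ and using~\eqref{e:level} proves~\eqref{e:decay} in this case.

Next, let $l\le j$ and $K\in\cT_l$. Let $U$ be the set of points of $K$ within distance
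$C2^{-j}$ of $\partial K$, so that $|U|\lesssim2^{l-j}|K|$. For $C$ large enough, an atom
of level $j$ whose support meets $K\setminus U$ is supported in $K$, and its cell is
farther than $C_02^{-j}$ from $\Gamma$. Its integral over $K$ is therefore zero. Hence,
$|\int_Kf_j|\le\int_U\tilde f_j$. The Cauchy--Schwarz inequality, \eqref{e:Ainf} for
$\sigma$, and~\eqref{e:doubling} give
\[
\int_K\mu|E_lf_j|^2\le\frac{\mu(K)\,\sigma(U)}{|K|^2}\int_K\mu\tilde f_j^2
\lesssim2^{\vartheta(l-j)}\int_K\mu\tilde f_j^2.
\]
By~\eqref{e:level}, $\|E_lf_j\|_\mu^2\lesssim2^{\vartheta(l-j)}s_j^2$. Using this for $l$
and, if $l\ge1$, for $l-1$ completes the proof of~\eqref{e:decay}.

Now~\eqref{e:square}, \eqref{e:decay} and Young's inequality for sequences yield
\[
\Big\|\sum_jf_j\Big\|_\mu^2\lesssim\sum_l\Big(\sum_j2^{-\vartheta|j-l|/2}s_j\Big)^2
\lesssim\sum_js_j^2,
\]
which is the first estimate in~\eqref{e:atoms}. Applying it to $\sigma$, we find
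\[
\sum_\alpha c_\alpha(f,\theta_\alpha)
\le\|f\|_\mu\Big\|\sum_\alpha c_\alpha\theta_\alpha\Big\|_\sigma
\lesssim\|f\|_\mu\Big(\sum_\alpha\sigma(K_\alpha)c_\alpha^2\Big)^{1/2}.
\]
The second estimate follows on taking $c_\alpha=(f,\theta_\alpha)/\sigma(K_\alpha)$, since
$1/\sigma(K_\alpha)\eqsim\mu(K_\alpha)/|K_\alpha|^2$. \qed

\end{document}
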